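# Weighted Matching via Unweighted Matching: A Nonadaptive Reduction Below 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic nonadaptive reduction from maximum-weight matching to maximum-cardinality matching in general graphs that loses a factor of $\frac{18}{13}(1+\epsilon)$, whatever the approximation ratio $\alpha$ of the cardinality algorithm. The reduction of Crouch and Stubbs loses $2+\epsilon$, and the best previous nonadaptive reduction loses $\frac32+\epsilon$. For fixed $\epsilon$ and polynomially bounded weights, we use $O(\log n)$ unweighted instances on $O(n)$ vertices each.

We also prove lower bounds for *local* reductions, which independently replace each edge by edges between copies of its endpoints. If the replacement depends only on the edge's weight, as ours does, the final ratio cannot be better than $1+\frac43(\alpha-1)$. For arbitrary randomized local reductions with polylogarithmic overhead, it cannot be better than $1+\frac98(\alpha-1)$.

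**Keywords and phrases** Weighted Matching, Nonadaptive Reductions, Graph Unfolding, Streaming Algorithms

## 1 Introduction

A reduction from weighted to unweighted matching is most portable when it is nonadaptive. All the unweighted instances can then be solved side by side, with no extra passes over a stream. Crouch and Stubbs [6] gave such a reduction that loses a factor of $2+\epsilon$, and Stubbs and Vassilevska Williams [14] obtained the same loss for dynamic graphs. Bernstein, Dudeja and Langley [4] lowered the loss to $1+\epsilon$ in bipartite graphs and $\frac32+\epsilon$ in general graphs. They combined the graph unfolding of Kao, Lam, Sung and Ting [12] with the weight reduction of Gupta and Peng [10]. Bernstein et al. [3] later reduced the overhead when the cardinality algorithm is near-exact.

To our knowledge, $\frac32$ has remained the best nonadaptive loss in general graphs. The low-loss reductions of [9, 2, 5] are adaptive, and are designed for near-exact cardinality algorithms. Finding a lossless reduction for general graphs that preserves the number of passes or rounds is listed as an open problem in [3].

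We lower the nonadaptive loss to $\frac{18}{13}+\epsilon$, where $\frac{18}{13}<1.385$. We also show that the kind of reduction used here and in [6, 4] must lose at least $\frac43$ if it is to work for every $\alpha$.

Our construction draws on both of those reductions. The threshold classes of [6] effectively join the $i$th copy of a vertex to the $i$th copy of its neighbor. This treats a triangle of equal weights correctly, but overvalues a path with weights $1,2,1$. Unfolding joins the copies in reverse order. This is exact on bipartite graphs, but it turns a triangle of weight-2 edges into a hexagon and so overvalues it by $\frac32$ (see [11]). We join a middle band of copies directly and reverse the rest. The band moves with the weight, so one copy plays different roles for different edges. The analysis converts Edmonds' dual solution for the weighted graph into a dual solution for the unweighted one.

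Definitions and statements are in §2, and the reduction is analyzed in §3. We record its use in streaming in §4, prove the lower bounds in §5, and list open questions in §6.

## 2 Definitions and Results

Graphs are simple, have $n$ vertices, and have weights in $[1,W]$. We write $\mu(G)$ for the maximum weight of a matching and $\nu(G)$ for the maximum cardinality. A matching is $\alpha$-approximate if its value is at least $1/\alpha$ times the optimum.

### 2.1 Local Reductions

Following [6], a reduction is *$\rho$-approximate* if, for every $\alpha\ge1$, it turns arbitrary $\alpha$-approximate answers to its queries into a $\rho\alpha$-approximate solution.

A *lift* $Q$ gives each vertex $v$ copies $v^1,\dots,v^N$. For every pair $uv$ and weight $w$, it specifies a set of edges between copies of $u$ and copies of $v$. The unweighted graph $Q(G)$ is the union of these sets over the weighted edges of $G$. The lift is *uniform* if there are symmetric relations $P_w\subseteq[N]^2$ such that an edge $uv$ of weight $w$ produces exactly the edges $u^iv^j$ with $(i,j)\in P_w$.

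A *local reduction* chooses lifts $Q_1,\dots,Q_q$ without seeing the edges, and receives a matching in each $Q_i(G)$. An edge of $G$ is *reported* if one of its copies appears in an answer. The output is a matching of reported edges. This last condition is forced if the reduction never outputs a non-edge, since the same answers are valid when the input contains only the reported edges.

A local reduction is *uniform* if all its lifts are. Local reductions are nonadaptive. The threshold reduction of [6] and the unfolding reduction of [4] are uniform. Random sampling of edges or vertices and random bipartitions are local, but not uniform.

### 2.2 Main Result

▶ **Theorem 1.** *For every $0<\epsilon\le\frac12$, there is a deterministic $\frac{18}{13}(1+\epsilon)$-approximate nonadaptive reduction from maximum-weight matching to maximum-cardinality matching in general graphs. It is local and uniform, and it makes $O(1/\epsilon+\log W)$ queries, each on $\epsilon^{-O(1/\epsilon)}n$ vertices.*

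The factor $\epsilon^{-O(1/\epsilon)}$ also occurs in [4]. The queries of [6] are smaller, having only $n$ vertices.

### 2.3 Limits of Local Reductions

In the next two theorems the reduction may know $\alpha$ and may be told the weights of the reported edges.

▶ **Theorem 2.** *For all $\alpha>1$ and $\delta>0$ there is a weighted graph with the following property. For every uniform local reduction, with queries of any number and size, some $\alpha$-approximate answers force an approximation ratio of at least $1+\frac43(\alpha-1)-\delta$.*

▶ **Theorem 3.** *Fix $\alpha>1$ and $\delta>0$. Consider a local reduction, possibly randomized, with $q,N\le n^{1/10}$. For large $n$, there is an $n$-vertex graph with weights in $\{1,2\}$ on which, with probability $1-o(1)$, some $\alpha$-approximate answers force a ratio of at least $1+\frac98(\alpha-1)-\delta$.*

Thus, for any fixed $\alpha>1$, local reductions with polylogarithmic overhead cannot make the loss arbitrarily close to 1. In bipartite graphs they can [4]. Letting $\alpha$ grow gives the lower bounds in Figure 1.

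| Reduction in general graphs | Loss $\rho$ |
|---|---|
| Threshold classes [6] | $2$ |
| Unfolding [4] | $1.5$ |
| Theorem 1 | $18/13<1.385$ |
| Any uniform local reduction | at least $4/3$ |
| Any local reduction with $q,N\le n^{1/10}$ | at least $9/8$ |

**Figure 1** Losses valid for all $\alpha$, up to factors of $1+\epsilon$.

## 3 Algorithm

This section proves Theorem 1. For positive integer weights, define the uniform lift $\Phi$ by replacing an edge $uv$ of weight $w$ with the $13w$ disjoint edges

$$
u^iv^i\quad(5w<i\le8w),\qquad\quad u^iv^{13w+1-i}\quad(1\le i\le5w\ \text{ or }\ 8w<i\le13w).
$$

▶ **Lemma 4.** *Every graph $H$ with positive integer weights satisfies $13\mu(H)\le\nu(\Phi(H))\le18\mu(H)$.*

The first inequality follows by lifting a maximum-weight matching. We prove the second in §3.1 and §3.2. It is tight for a unit-weight triangle, which lifts to five hexagons and three triangles. In §3.3 we apply $\Phi$ to windows of weights to obtain the reduction.

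### 3.1 Covers

We replace the copies of a vertex by a continuous scale. Put

$$a=\tfrac5{13},\qquad h=\tfrac8{13},\qquad k=\tfrac85,$$

so that $a+h=1$ and $ak=h$. For an edge $uv$ of weight $w$ and each $t\in(0,w)$, there is a *link* between $(u,t)$ and $(v,t')$. If $aw<t<hw$, the link is *straight* and $t'=t$. Otherwise it is *crossed* and $t'=w-t$. This definition is symmetric in $u$ and $v$.

A *cover* consists of functions $c_v:(0,\infty)\to[0,1]$, together with intervals $L_T$ for some three-vertex sets $T$, such that every link satisfies

$$
c_u(t)+c_v(t')\ge1,\qquad\text{or}\qquad u,v\in T\text{ and }t=t'\in L_T\text{ for some }T.
$$

Its *cost* is $\sum_v\int c_v+\sum_T|L_T|$, where $|L_T|$ is the length of $L_T$.

▶ **Lemma 5.** *$\nu(\Phi(H))$ is at most 13 times the cost of any cover.*

**Proof.** Let $I_i=(\frac{i-1}{13},\frac i{13})$. Give $v^i$ the value $13\int_{I_i}c_v$, and give the set $\{v^i:v\in T\}$ the value $13|L_T\cap I_i|$. If $u^iv^j$ is an edge, the links of $uv$ map $I_i$ isometrically onto $I_j$. Integrating the cover condition shows that the endpoints of this edge and the three-vertex sets containing it have total value at least 1. A matching uses each vertex at most once and has at most one edge inside each three-vertex set. So its size is at most the sum of all values. ◀

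Our covers are built from the functions

$$
g_{y,s}(t)=\tfrac12\mathbf 1[t\le ky]+\tfrac12\mathbf 1[t\le y+s]\qquad(y,s\ge0).
$$

They are nondecreasing in $s$, and $\int g_{y,s}=\frac{13}{10}y+\frac12s$.

▶ **Lemma 6.** *If an edge has weight $w\le y+y'+s$, each of its links satisfies $g_{y,s}(t)+g_{y',s}(t')\ge1$.*

**Proof.** Suppose that $t>ky$ and $t'>y'+s$. For a crossed link, this gives $w=t+t'>y+y'+s$. For a straight link, it gives $t=at+ht'>h(y+y'+s)\ge hw$. Both are impossible, so $t\le ky$ or $t'\le y'+s$. Symmetrically, $t'\le ky'$ or $t\le y+s$. Hence at least two of the four indicators equal 1. ◀

### 3.2 Odd Sets

We use the duality theorem for weighted matching in its laminar form [8, 7]. It provides numbers $y_v\ge0$, a laminar family $\mathcal F$ of odd vertex sets of size at least 3, and numbers $z_S>0$ for $S\in\mathcal F$, such that

$$
w(uv)\le y_u+y_v+\sum_{S\ni u,v}z_S\quad\text{for every edge }uv, \tag{1}
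$$

$$
\mu(H)=\sum_vy_v+\sum_{S\in\mathcal F}\frac{|S|-1}2z_S. \tag{2}
$$

Call the members of $\mathcal F$ of size 3 *triples*, and call the others *large*. The triples are disjoint, and each is contained in every large set that it meets.

We may assume that all three pairs in a triple are edges for which (1) is tight. Indeed, suppose this fails for the pair $uv$ in $T=\{u,v,x\}$. Move value from $z_T$ to $y_x$ until $uv$ becomes tight or $z_T=0$, and in the latter case discard $T$. This preserves (1) and (2). It leaves the right side of (1) unchanged for $ux$, $vx$ and the edges inside other triples. We can therefore treat the pairs one at a time.

Let $Z_v$ be the sum of $z_S$ over the large sets containing $v$, and set $g_v=g_{y_v,Z_v}$. An edge $uv$ that is not inside a triple has weight at most $y_u+y_v+\min(Z_u,Z_v)$. By Lemma 6, its links are covered whenever $c_u\ge g_u$ and $c_v\ge g_v$. It remains to cover the edges inside triples.

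▶ **Lemma 7.** *Let $T=\{1,2,3\}$ be a triple, and let $Z$ be the common value of $Z_v$ on $T$. There are functions $c_i\ge g_i$ and an interval $L_T$ that cover all links of the three edges in $T$, at a total cost of at most*

$$\tfrac{18}{13}(z_T+y_1+y_2+y_3)+\tfrac{23}{13}Z.$$

**Proof.** Links and covers make sense for real weights, and the claim is invariant under scaling. So assume $z_T+Z=1$, and order the vertices so that $y_1\ge y_2\ge y_3$. The edge weights are $w_{ij}=1+y_i+y_j$.

Start with $c_i=g_{y_i,1}\ge g_i$. By Lemma 6, these functions cover the three edges. Their cost is $\frac32+\frac{13}{10}(y_1+y_2+y_3)$.

*Lowering the cost.* Write $x=y_1$, $p=kx$ and $\lambda=x+Z$. Define the disjoint sets

$$
\begin{aligned}
L&=\{t:\ \max(p,\lambda,aw_{12})<t<hw_{23}\},\\
D&=\{t:\ \lambda<t\le\min(p,x+1),\ \text{ and either }t\le1\text{ or }t\ge hw_{12}\}.
\end{aligned}
$$

Take $L_T=L$ and set all three functions to zero on $L$. Lower $c_1$ from $1$ to $\frac12$ on $D$. We still have $c_i\ge g_i$, because every $g_i$ vanishes on $L$ and $g_1=\frac12$ on $D$.

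If $t\in L$, then $aw_{ij}<t<hw_{ij}$ for all three edges. Their links at $t$ are therefore straight, and $L_T$ covers them. The initial functions covered these three links, so they summed to at least $\frac32$ at $t$. The change on $L$ thus saves at least $|L|/2$.

Now consider a link inside $T$ from $(1,t)$ to $(u,t')$, with $t\in D$. If it is crossed, then $t'=w_{1u}-t<1+y_u$. If it is straight, then $t<hw_{12}$, so $t'=t\le1$. In both cases the initial value of $c_u(t')$ is at least $\frac12$. That value has not changed, since $t'\in L$ would force $t=t'\in D\cap L$. So the link is still covered.

We have saved at least $(|D|+|L|)/2$. Comparing with the claimed cost, it suffices to prove

$$
|D|+|L|\ \ge\ \Delta:=\tfrac3{13}-\tfrac{11}{65}(x+y_2)-\tfrac{10}{13}Z. \tag{3}
$$

*Measuring the saving.* Put $\sigma=\frac{15-11(x+y_2)}{50}\le\frac3{10}$, so that $\Delta=\frac{10}{13}(\sigma-Z)$. We may assume $\sigma>Z$. Then $x+y_2<\frac{15}{11}$ and $\Delta\le\sigma-Z$. At least one of the following cases applies.

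**Case 1: $aw_{12}\ge\max(p,\lambda)$.** Here $p\le aw_{12}<\frac{10}{11}$, so $D\supseteq(\lambda,p]$. Therefore

$$
|D|\ge\max(0,\tfrac35x-Z)\ge\tfrac3{10}x-\tfrac12Z,\qquad |L|\ge hw_{23}-aw_{12}\ge\tfrac{3-5x}{13}.
$$

The sum is at least $\frac3{13}-\frac{11}{130}x-\frac12Z\ge\Delta$.

**Case 2: $aw_{12}<\max(p,\lambda)$ and $x+\sigma\le1$.** We have $x+\sigma\le\frac3{10}+\frac{39}{50}x$. The right side is at most $\frac35<h$ when $x\le\frac5{13}$, and at most $\frac85x=p$ when $x\ge\frac5{13}$. Thus $x+\sigma\le\max(h,p)$.

Take $t\in(\lambda,x+\sigma)$. If $t\le p$, then $t\in D$, because $t\le1$. If $t>p$, then $t<h\le hw_{23}$ and $t>\max(p,\lambda)>aw_{12}$, so $t\in L$. Hence $D\cup L$ contains an interval of length $\sigma-Z$.

**Case 3: $x+\sigma>1$.** Now $\frac7{10}<x<\frac{15}{11}$, so $p\le x+1$ and $D\supseteq(\max(\lambda,hw_{12}),p]$. We have $p-\lambda=\frac35x-Z\ge\sigma-Z$. Using $x>1-\sigma$ and $w_{12}=\frac{26-50\sigma}{11}$, we also have

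$$
p-hw_{12}>\left(\tfrac85-\tfrac{16}{11}\right)+\left(\tfrac{400}{143}-\tfrac85\right)\sigma\ge\sigma.
$$

Thus $|D|\ge\sigma-Z$, which completes the proof of (3). ◀

**Proof of Lemma 4.** Apply Lemma 7 to each triple. For every other vertex take $c_v=g_v$, at a cost of at most $\frac{18}{13}y_v+\frac12Z_v$. Together these form a cover.

In the resulting bound on the cost, each $y_v$ and each $z_T$ for a triple $T$ has coefficient $\frac{18}{13}$. If a large set $S$ consists of $j$ triples and $s$ other vertices, then $z_S$ has coefficient $\frac{23}{13}j+\frac12s$. The inequality

$$
\tfrac{23}{13}j+\tfrac12s\le\tfrac{18}{13}\cdot\tfrac{3j+s-1}2
$$

is equivalent to $8j+5s\ge18$. This is clear for $j\ge3$. For $j=0,1,2$ it holds because $3j+s$ is odd and at least 5, which forces $s\ge5,2,1$ respectively. By (2), the cost is at most $\frac{18}{13}\mu(H)$. Lemma 5 finishes the proof. ◀

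### 3.3 Arbitrary Weights

We use the shifted windows of Gupta and Peng [10]. An unweighted answer need not reveal the weight of a reported edge, so the postprocessing works with lower bounds on the weights.

Let $K=\lceil12/\epsilon\rceil$. For each integer $i$ with $2-K\le i\le\log_KW$, define

$$
E_i=\{e:K^i\le w(e)<K^{i+K-1}\},\qquad w_i(e)=\lfloor w(e)/K^{i-1}\rfloor\in[K,K^K).
$$

The reduction has three steps.

1. For each $i$, query $\Phi(E_i,w_i)$ and receive a matching $C_i$. Let $H_i$ be the set of edges it reports.
2. For $e\in H_i$, let $\hat w_i(e)$ be the least integer weight, at least $K$, for which $\Phi$ produces all the copies of $e$ in $C_i$.
3. Output a maximum-weight matching of $\bigcup_iH_i$ under the weights $\hat w(e)=\max_{i:\,e\in H_i}K^{i-1}\hat w_i(e)$.

**Proof of Theorem 1.** There are $O(K+\log W)$ queries, each on at most $13K^Kn$ vertices. The weight $w_i(e)$ is a candidate in Step 2, so $\hat w_i\le w_i$ and $\hat w\le w$. It suffices to exhibit a matching of large $\hat w$-weight.

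Fix a maximum-weight matching $\mathrm{OPT}$. By construction, $C_i$ is a matching in $\Phi(H_i,\hat w_i)$. Both halves of Lemma 4 then give a matching $M_i\subseteq H_i$ with

$$
\hat w_i(M_i)\ge\frac{|C_i|}{18}\ge\frac{13}{18\alpha}\,w_i(\mathrm{OPT}\cap E_i).
$$

Rounding loses at most a $1/K$ fraction of each weight, and each edge lies in $K-1$ windows. Hence some residue $r$ modulo $K$ satisfies

$$
\sum_{i\equiv r}\hat w(M_i)\ge\frac{13}{18\alpha}\Big(1-\frac1K\Big)^2w(\mathrm{OPT}).
$$

Merge these matchings greedily, from the heaviest window to the lightest. A kept edge $e\in M_i$ has $\hat w(e)\ge K^i$. For each $j\ge1$, it blocks at most two edges of $M_{i-jK}$, each of weight less than $K^{i-1-(j-1)K}$. The total weight it blocks is at most $4\hat w(e)/K$. Finally,

$$
\frac{(1-1/K)^2}{1+4/K}\ge1-\frac6K\ge\frac1{1+\epsilon},
$$

so the merged matching has $\hat w$-weight at least $\frac{13}{18\alpha(1+\epsilon)}w(\mathrm{OPT})$. ◀

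## 4 Extensions

Each edge is lifted without reference to the others, so the queries can be generated and solved simultaneously. Let $q=O(1/\epsilon+\log W)$ and $N=\epsilon^{-O(1/\epsilon)}$ be as in Theorem 1.

▶ **Corollary 8.** *Suppose an $r$-pass algorithm for arbitrary-order streams finds an $\alpha$-approximate maximum-cardinality matching in general $n$-vertex graphs, using $S(n)$ bits. Then a $\frac{18}{13}(1+\epsilon)\alpha$-approximate maximum-weight matching can be found in $r$ passes, using $O\big(qS(Nn)+qNn\log(NnW)\big)$ bits. For a randomized algorithm, the failure probability grows by a factor of at most $q$.*

The same argument applies to communication protocols in which the edges are divided arbitrarily among the players, with no additional rounds. In MapReduce it adds a constant number of rounds, provided one machine can hold the $O(qNn)$ reported edges.

These are improvements in what follows from an *arbitrary* cardinality algorithm. Algorithms designed for one model can do better. For example, in one semi-streaming pass the ratio $2+\epsilon$ is known for weighted matching [13], and the constant 2 is optimal [1].

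## 5 Lower Bounds for Local Reductions

Both lower bounds use the disjoint union of a graph $B$ and a matching $M$. The queries overvalue $B$ relative to $M$, so the answers can largely ignore $M$.

### 5.1 Uniform Reductions

▶ **Lemma 9.** *For every $\eta>0$ there are a weighted graph $B$ and a nonempty weighted matching $M$ such that $w(M)\ge(\frac43-\eta)\mu(B)$ and $\nu(Q(B))\ge\nu(Q(M))$ for every uniform lift $Q$.*

**Proof.** Let $J$ be large and $U=2J-1$. Put $n_y=(U!)^2/y^2$ for $y\in[U]$. Build a bipartite graph $B_0$ as follows.

- For each $y\in[U]$, take $n_y$ left and $n_y$ right *core* vertices of *height* $y$.
- Whenever $y+y'\le U$, join every left core vertex of height $y$ to every right core vertex of height $y'$ by an edge of weight $y+y'$.
- For each core vertex of height $y$ and each $w\in[y]$, attach two new leaves by edges of weight $w$.

Give the leaves height zero. No edge weighs more than the sum of the heights of its ends, so $\mu(B_0)\le2\sum_yyn_y$.

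Let $B$ be the disjoint union of $B_0$ and, for each $j\in[J]$, $2n_j$ triangles whose edges weigh $2j-1$. Let $M$ have $4n_j$ edges of weight $2j-1$ for each $j\in[J]$. Then

$$
w(M)=(U!)^2(8\ln J+O(1)),\qquad \mu(B)\le(U!)^2(6\ln J+O(1)).
$$

This gives the first claim for large $J$.

Fix a uniform lift $Q$. Let $F_w\subseteq P_w$ describe a maximum matching in the lift of a single edge of weight $w$, and put $m_w=|F_w|$. View $F_w$ as a digraph on $[N]$, possibly with loops. Its in-degrees and out-degrees are at most 1. Since $P_w$ is symmetric, $F_w$ can be laid along an edge in either direction.

*The bipartite part.* Form a subgraph of $Q(B_0)$ by keeping all edges between copies of core vertices. On the two leaf edges of weight $w$ at a core vertex, keep only $F_w$, once in each direction. Copies of leaves now have degree at most 1, so some minimum vertex cover of this subgraph avoids them.

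Let $f_y(s)$ be the fraction of the $2n_y$ core vertices of height $y$ whose copy $s$ lies in this cover. By König's theorem,

$$
\nu(Q(B_0))\ge2\sum_{s\in[N]}\sum_{y\in[U]}n_yf_y(s).
$$

Define $\tau_s=\sum_{y\in[U]}(1-f_y(s))$, and let $(s,t)\in F_w$ with $w\le U$. For $y\ge w$, the leaves force $f_y(s)=f_y(t)=1$. For $1\le y<w$, averaging the covering constraints over the core edges between heights $y$ and $w-y$, in both directions, gives $f_y(s)+f_{w-y}(t)\ge1$. Consequently

$$
\tau_s+\tau_t\le w-1. \tag{4}
$$

Call $s$ *$j$-low* if $\tau_s\le j-1$, and let $\ell_j$ count the $j$-low indices. Since $n_y$ decreases with $y$,

$$
\sum_yn_yf_y(s)\ \ge\sum_{\lceil\tau_s\rceil<y\le U}n_y\ \ge\sum_{j\le J:\ s\text{ is }j\text{-low}}n_j.
$$

Summing over $s$ gives

$$
\nu(Q(B_0))\ge2\sum_{j\le J}n_j\ell_j. \tag{5}
$$

*The triangles.* Let $w=2j-1$, and let $d$ be the number of odd cycles of $F_w$, including loops. By (4), every arc has a $j$-low end. Every odd cycle therefore has an arc with both ends $j$-low. Each index is a tail at most once and a head at most once, so $m_w+d\le2\ell_j$.

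On a triangle $uvx$ with edges of weight $w$, lay $F_w$ along $u\to v$, $v\to x$ and $u\to x$. The resulting graph has $3m_w$ edges and maximum degree at most 2. Writing $F$ for $F_w$ as a partial function, its cycles have the form

$$u^s,\ v^{F(s)},\ x^{F^2(s)},\ u^{F(s)},\ \dots$$

They correspond one-to-one to the cycles of $F_w$, with lengths tripled. Exactly $d$ of them are odd, so the lifted triangle has a matching of size at least $(3m_w-d)/2\ge2m_w-\ell_j$.

Adding the contributions of all triangles to (5) yields

$$\nu(Q(B))\ge4\sum_{j\le J}n_jm_{2j-1}=\nu(Q(M)).\qquad◀$$

**Proof of Theorem 2.** Take $r$ disjoint copies of $B$ and $\lfloor(\alpha-1)r\rfloor$ disjoint copies of $M$. By Lemma 9, a maximum matching in the lifted copies of $B$ is an $\alpha$-approximate answer to any uniform query. With these answers, the output weighs at most $r\mu(B)$. The ratio is thus at least

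$$1+\big(\tfrac43-\eta\big)\frac{\lfloor(\alpha-1)r\rfloor}r.$$

Choose $r$ large and $\eta$ small. ◀

### 5.2 General Local Reductions

A nonuniform lift may treat every pair of vertices differently. We restore symmetry by placing small graphs at random.

Take a block of six vertices and name them $u_1,u_2,u_3,v_1,v_2,v_3$ in uniformly random order. Consider four graphs on the block:

- the *light edge* $u_1v_1$, of weight 1;
- the *heavy edge* $u_1u_2$, of weight 2;
- the *path* $v_1u_1u_2v_2$, with weights $1,2,1$;
- the *triangle* $u_1u_2u_3$, with all weights 2.

For a fixed lift, let $m_1,m_2,m_P,m_T$ be the respective expected matching numbers of their lifts.

▶ **Lemma 10.** *For every lift and every block, $3m_P+m_T\ge3m_1+3m_2$.*

**Proof.** Before naming the vertices, fix a maximum matching in the lift of each weighted pair. Let $A$ consist of the copies of $u_i$ used by the matching for $u_iv_i$ at weight 1, over $i=1,2,3$.

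In the matching for $u_1u_2$ at weight 2, let $e_b$ be the expected number of edges with exactly $b$ ends in $A$. The other two sides of the triangle have the same expectations. We have

$$m_2=e_0+e_1+e_2,\qquad e_1+2e_2\le2m_1.$$

In the lifted path, the edges with no end in $A$ can be added to the two weight-1 matchings. So $m_P\ge2m_1+e_0$. In the lifted triangle, the edges of the three fixed matchings with exactly one end in $A$ form a bipartite graph of maximum degree at most 2. So $m_T\ge\frac32e_1$. Therefore

$$
3m_P+m_T\ge6m_1+3e_0+\tfrac32e_1\ge3m_1+3(e_0+e_1+e_2).\qquad◀
$$

**Proof of Theorem 3.** Fix $0<\theta<\alpha-1$ and form $\lfloor n/6\rfloor$ disjoint blocks. Independently in each block, name the vertices at random and place a path, triangle, light edge or heavy edge, with probabilities in the proportion $3:1:3\theta:3\theta$.

Let $B$ be the union of the paths and triangles, $M$ the union of the single edges, and $G=B\cup M$. A path and a triangle each have maximum matching weight 2. So, with probability $1-o(1)$,

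$$\mu(B)=\Theta(n),\qquad w(M)=\big(\tfrac98\theta+o(1)\big)\mu(B).$$

Fix the reduction's lifts. For one of them, $Q$, let $X=\nu(Q(B))$ and $Y=\nu(Q(M))$. Lemma 10 gives $\mathbb EY\le\theta\,\mathbb EX$. Each of $X$ and $Y$ is a sum of at most $n$ independent terms in $[0,3N]$. By Hoeffding's inequality, both are within $n^{2/3}$ of their means, except with probability $\exp(-\Omega(n^{2/15}))$. Hence, with probability $1-o(1)$, every query satisfies

$$Y\le\theta X+(1+\theta)n^{2/3}.$$

If $Y\le(\alpha-1)X$, answer with a maximum matching of $Q(B)$. This is $\alpha$-approximate, because $\nu(Q(G))=X+Y$. Otherwise the displayed inequality forces $X,Y=O(n^{2/3})$, and we answer with a maximum matching of $Q(G)$.

In total, $O(qn^{2/3})=o(n)$ edges of $M$ are reported. The output weighs at most $\mu(B)+o(n)$, so the ratio is at least $1+\frac98\theta-o(1)$. By averaging, some fixed $G$ has this property with probability $1-o(1)$ over the reduction's choices. Taking $\theta$ close to $\alpha-1$ completes the proof. ◀

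## 6 Conclusion

The best loss of a uniform local reduction in general graphs lies between $\frac43$ and $\frac{18}{13}$. We have not determined it exactly. Since Lemma 4 is tight, improving that lemma requires a different lift. We also do not know whether nonuniform lifts can go below $\frac43$.

Our lower bounds tend to 1 as $\alpha\to1$, and they concern only local reductions. They leave open a nonadaptive reduction from $(1+\epsilon)$-approximate weighted matching to sufficiently accurate cardinality matching. They also leave open a lossless pass-preserving reduction whose preprocessing remembers earlier edges.
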